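# Repeated coarsening is optimal among stable one-pass quantile algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The median of the medians and the coarsening of a data vector share two properties: they depend continuously on the data, and they commute with increasing changes of scale. We call such summaries stable. We determine, up to a constant factor, how many values a one-pass algorithm must store to approximate the median if all of its data-dependent memory is stable. For $n$ observations and probability loss $\epsilon$, with $\epsilon n\ge2$ and $\epsilon$ bounded away from $1/2$, the answer is $\Theta(\epsilon^{-1}\log^2(\epsilon n))$. So the classical method of repeated coarsening is optimal in this class, although general comparison-based algorithms need only $\Theta(\epsilon^{-1}\log(\epsilon n))$ values. We also find the optimal order for randomized stable algorithms, and for deterministic stable algorithms with small relative loss in the tail. The upper bounds are known constructions. The contribution is the matching lower bounds.

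## 1 Introduction

This paper finds how much memory is needed to approximate the median of a very large data vector using only summaries of the kind studied by Hosseini (2010). He shows that the median of the medians can be off by a quarter of the data. He obtains any desired precision by coarsening instead, that is, by keeping every $d$-th order statistic of each partition. He also argues that the quality of an approximation should be judged in a way that is unaffected by monotonic changes of scale.

Both of his summaries respect such changes. Taking logarithms before or after summarizing gives the same result. Both are also continuous, so a small correction to a record changes the summary only a little. We call a summary with these two properties *stable*. Stable summaries can be composed. For example, when the coarsened partitions no longer fit in memory, they can be coarsened again. But the class also contains every procedure built from minima and maxima, including those that use no partitions at all.

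> ***Question:*** *If the data are read once and everything kept in memory is a stable summary, can anything do better than repeated coarsening?*

We show that nothing can, apart from a constant factor. Lemma 3.1 recalls that repeated coarsening reaches loss $\epsilon$ with $O(\epsilon^{-1}\log^2(\epsilon n))$ stored values. Theorem 6.1 gives the matching lower bound for $2/n\le\epsilon\le\epsilon_0$, where $\epsilon_0<1/2$ is fixed. In particular, even the loss $1/4$ of the median of the medians requires order $\log^2 n$ stable values. If the algorithm may randomize and fail with probability $\alpha\le1/4$, the same theorem gives the order
$$\epsilon^{-1}\log^2\min\{\epsilon n,\ \log(1/\alpha)\}.$$
The main work is Theorem 5.1, which concerns vectors of zeros and ones. Finally, Theorem 7.1 applies it to extreme quantiles.

For $x\in\mathbb R^n$, the left quantile $lq_x(p)$ is the $\lceil np\rceil$-th smallest entry, and the median is $lq_x(1/2)$. The probability loss $\delta_x(q,q')$ is the fraction of the entries of $x$ that lie strictly between $q$ and $q'$. Functions and inequalities act on vectors coordinatewise. We write $|x|$ for the number of ones in a zero–one vector, $1_A$ for the indicator of a set of positions, and $\operatorname{av}$ for an average. The symbol $\log$ means $\log_2$.

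**Definition 1.1.** A map $s:\mathbb R^t\to\mathbb R^k$ is *stable* if it is continuous and $s(\phi(x))=\phi(s(x))$ for every increasing bijection $\phi$ of $\mathbb R$.

A *stable algorithm with $k\ge1$ registers* consists of stable maps $s_t:\mathbb R^t\to\mathbb R^k$, $t=1,\dots,n$, such that $s_t(x_1,\dots,x_t)$ is a function of $s_{t-1}(x_1,\dots,x_{t-1})$ and $x_t$. Its answer is an arbitrary function of $s_n(x)$. A *randomized* stable algorithm is one drawn at random, independently of the data.

The rules may depend on $t$, $n$ and $\epsilon$. Computing time and random bits are free. Counters whose values depend on the data are not stable, and so are excluded.

## 2 Previous work

Summarizing partitions by equally spaced order statistics appears in Alsabti, Ranka and Singh (1997), and Hosseini (2010) treats partitions of unequal length. Rousseeuw and Bassett (1990) iterate the median of the medians. Repeated coarsening goes back to Munro and Paterson (1980), and Manku, Rajagopalan and Lindsay (1998) obtain the bound $O(\epsilon^{-1}\log^2(\epsilon n))$. All of these methods are stable.

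Greenwald and Khanna (2001) store only $O(\epsilon^{-1}\log(\epsilon n))$ values. Their algorithm uses data-dependent counters and is not stable. Cormode and Veselý (2020) show that this order is optimal for deterministic comparison-based algorithms. We know of no stronger earlier lower bound for stable algorithms. Gupta, Singhal and Wu (2024) use still less memory for data from a fixed finite universe, by going beyond comparisons.

Karnin, Lang and Liberty (2016) allow a failure probability $\alpha$. By sampling and random coarsening they reach $O(\epsilon^{-1}\log^2\log(1/\alpha))$ values. They remove the square by inserting the Greenwald–Khanna algorithm. Our result shows that no stable component could replace it.

For loss $\epsilon p$ at every level $p$, Zhang and Wang (2007) give a deterministic algorithm with $O(\epsilon^{-1}\log^3(\epsilon n))$ values. The comparison-based lower bound of Cormode and Veselý is $\Omega(\epsilon^{-1}\log^2(\epsilon n))$. Domes and Veselý (2026) discuss this gap. We settle the problem for stable algorithms only.

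For zero–one data, Wang (2024) proves that counting the ones to within $n/3$ in one deterministic pass needs $\Omega(n)$ states, hence about $\log n$ bits. Counting states cannot give the second logarithm that we need, since an exact counter has only $n+1$ states.

Several of our tools are borrowed. Stable functions are known to be exactly the min–max expressions; see the survey of Marichal and Mesiar (2009). The passage to zeros and ones is the zero–one principle for comparator networks (Knuth, 1973). Cormode and Veselý add up memory over time scales and, for tails, over ranges of ranks. Our reduction from randomized algorithms adapts the union bound of Karnin, Lang and Liberty. Splitting the growth of a monotone function into contributions from its inputs is the idea behind the Margulis–Russo formula. The new ingredient is Lemma 5.2.

## 3 Repeated coarsening

We first recall the algorithm whose optimality is in question. Let $b=\lceil\epsilon^{-1}\log(\epsilon n)\rceil$.

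**Repeated coarsening algorithm:**

1. Read the data in blocks of length $b$. Each complete block becomes a buffer of level $0$.
2. Whenever two buffers have the same level $l$, sort their union as $(y_1,\dots,y_{2b})$. Replace them by the buffer $(y_2,y_4,\dots,y_{2b})$ of level $l+1$.
3. Give weight $2^l$ to the values of level $l$, and weight $1$ to those in an unfinished block. Let $\hat R(z)$ be the total weight of the stored values $\le z$. Answer the least stored $q$ with $\hat R(q)\ge\lceil n/2\rceil$.

**Lemma 3.1.** If $2/n\le\epsilon\le1/2$, this algorithm is stable, has loss at most $\epsilon$, and needs at most $5\epsilon^{-1}\log^2(\epsilon n)$ registers.

**Proof.** The algorithm only takes order statistics, on a fixed schedule, so it is stable. No level exceeds $L=\log(\epsilon n)$. Hence at most $b(L+2)\le5L^2/\epsilon$ values are held between arrivals.

Let $R(z)$ be the number of entries $\le z$. A merge at level $l$ lowers $\hat R(z)$ by $0$ or $2^l$, and there are at most $n/(2^{l+1}b)$ such merges. Thus $0\le R-\hat R\le Ln/(2b)\le\epsilon n$. It follows that $q$ is at least the median, and that fewer than $\lceil n/2\rceil+\epsilon n$ entries are smaller than $q$. ∎

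## 4 Preliminary results

**Lemma 4.1** (Stable summary lemma). Let $s$ be stable.

a) Every coordinate of $s(x)$ is an entry of $x$.

b) $s(\phi(x))=\phi(s(x))$ for every non-decreasing $\phi$.

c) If $x\le y$, then $s(x)\le s(y)$.

**Proof.** We may assume $k=1$. If $s(x)$ were not an entry of $x$, some increasing bijection would fix $x$ and move $s(x)$. This proves a).

Two vectors with the same strict ordering of their entries are related by an increasing bijection. So on the cone of such vectors, $s$ equals one fixed coordinate. By continuity this also holds on the closed cone. A non-decreasing $\phi$ maps each closed cone into itself, which gives b).

Along a line parallel to an axis, $s$ is therefore continuous and piecewise linear with slopes $0$ and $1$. This gives c). ∎

The probability loss does not count ties, so zero–one data cannot show a loss directly. Given zero–one vectors $x\le y$ of length $n$, we define two *test vectors* $z^+$ and $z^-$, each with distinct entries:
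$$z_i^\pm=\begin{cases}-1-i,&y_i=0,\\ \pm\, i/(n+1),&x_i<y_i,\\ 1+i,&x_i=1.\end{cases}$$

**Lemma 4.2** (Hidden entries lemma). Suppose $s$ is stable, $x\le y$ and $s(x)=s(y)$. Then $s(z^+)=s(z^-)$.

Suppose also that $\eta\ge0$ and the integer $j$ satisfy
$$j-1-(n-|y|)>\eta n,\qquad n-|x|-j>\eta n.$$
Then every $q\in\mathbb R$ has loss greater than $\eta$ for the $j$-th smallest entry of $z^+$ or of $z^-$.

**Proof.** Thresholding $z^\pm$ at $-1$ gives $y$, and thresholding at $1$ gives $x$. By Lemma 4.1, no coordinate of $s(z^\pm)$ lies in $[-1,1]$. Let $\phi$ send $[-1,1]$ to $0$ and fix all other numbers. Then
$$s(z^+)=s(\phi(z^+))=s(\phi(z^-))=s(z^-).$$

In either test vector, the $j$-th smallest entry lies in $(-1,1)$, with more than $\eta n$ entries from that interval on each side. If $q\le0$, the lower ones in $z^+$ lie strictly between $q$ and that entry. If $q>0$, use the upper ones in $z^-$. ∎

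**Remark.** For the median and $\eta=\epsilon$, both inequalities hold if
$$\max\{|x|,\ n-|y|\}<n/2-\epsilon n-1.\tag{1}$$

**Lemma 4.3** (Maximal deviation lemma). Let $\mathcal F_1\subset\dots\subset\mathcal F_{Q+1}$ be $\sigma$-fields. For each $u$ in a finite set $U$, let $X_j(u)\in[0,b]$ be $\mathcal F_{j+1}$-measurable. Then
$$E\max_{u\in U}\ \operatorname{av}_{j\le Q}\big(X_j(u)-E[X_j(u)\mid\mathcal F_j]\big)\le b\sqrt{\frac{\ln|U|}{2Q}}.$$

**Proof.** Let $T_u$ be the sum of the $Q$ differences. Hoeffding's lemma, applied conditionally, gives $Ee^{\lambda T_u}\le e^{\lambda^2Qb^2/8}$. By Jensen's inequality, $E\max_uT_u\le\lambda^{-1}\ln|U|+\lambda Qb^2/8$. Optimize over $\lambda>0$. ∎

## 5 A lower bound for zero–one data

**Definition 5.1.** A *ranked program* of length $N$ reads a vector $x\in\{0,1\}^N$. At time $t$ it has a state $S_t(x)$ and a real rank $\rho_t(x)$, both depending only on $x_1,\dots,x_t$. The state $S_t(x)$ is a function of $S_{t-1}(x)$ and $x_t$, with $S_0$ constant. For $x\le y$ we require
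$$\rho_t(y)-\rho_t(x)\ge1\{S_t(x)\ne S_t(y)\}.$$
The *height* of the program is $K=\operatorname{av}_t\big(\rho_t(1,\dots,1)-\rho_t(0,\dots,0)\big)$.

By Lemma 4.1, a stable algorithm run on zeros and ones is a ranked program. Its rank is the number of registers that hold a one.

Call $x\le y$ a *$\beta$-pair* if $|x|\le\beta N$ and $|y|\ge(1-\beta)N$. The program *confuses* the pair if $S_N(x)=S_N(y)$.

**Theorem 5.1.** For every $\beta\in(0,1/2)$ there are $c>0$ and $\Lambda_0$ with the following property. For each $\Lambda\ge\Lambda_0$ there is an $N\le\Lambda$ such that every ranked program of length $N$ and height at most $c\log^2\Lambda$ confuses some $\beta$-pair.

We first describe the plan. We take a random integer vector and read negative entries as zeros and the others as ones. We then try to raise it by one unit at each of $h\asymp\log\Lambda$ time scales, skipping a step wherever the program would notice it. The height is shared among about $h$ threshold values, so at a typical threshold the program should notice only about $K/h$ of the steps. If $K\ll h^2$, most steps should pass.

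The difficulty is that the steps taken depend on the program, so the vector does not remain typical. The random offsets below are designed to control this.

### The random data

Put $\gamma=\sqrt{\beta/288}$ and $M=\lceil(72/\beta)^2\rceil$. For an integer $D\ge8M$, let
$$H=D^6,\qquad h=HD=D^7,\qquad \kappa=\sqrt{1+4/(\gamma^2H)}.$$
Then $\gamma D\ge1$, $h^2\le2^D$ and $\kappa^H\le e^{2/\gamma^2}$. We extend $S_t$ and $\rho_t$ to integer vectors by reading $z_t$ as $1\{z_t\ge0\}$.

An *offset of scale $\sigma$* is a random integer $\xi$ with $P(\xi=j)$ proportional to $e^{-|j|/\sigma}$. It has mean $0$ and variance $1/(2\sinh^2(1/(2\sigma)))\le2\sigma^2$.

We define random vectors $Z^i$ of length $N_i=(M^Dh^2)^i$, starting from $Z^0=(0)$. For $i\ge1$:

1. Split an interval of $N_i$ positions into $M$ equal intervals. Split each of these in the same way, for $D$ generations. These intervals are the *nodes*, of depths $0,\dots,D$.
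2. Split every node of depth $D$ into $h^2$ intervals of length $N_{i-1}$, called *cells*.
3. Give every node of positive depth an offset of scale $D^3$. Give every cell an offset of scale $\gamma D^4$ and a copy of $Z^{i-1}$. All of these are independent.
4. Let $Z^i_t$ be the entry at $t$ of that copy, plus the offsets of the cell and of the nodes containing $t$.

For a node $v$ of depth less than $D$, its *tail* is its last child. Its *head* $A_v$ is the union of its other $M-1$ children.

We need two lemmas.

**Lemma 5.1** (Translation lemma). Translate some offsets by fixed integers whose absolute values add up to $a\le D^3/2$. The expectation of any non-negative function then changes, in either direction, by a factor of at most $1+2a/D^3\le2$. The same holds conditionally on any of the other underlying variables.

**Proof.** All scales are at least $D^3$. So each point probability changes by a factor of at most $e^{a/D^3}\le1+2a/D^3$. ∎

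Fix a ranked program and an interval $I$ of $N_i$ positions. Let $w$ be an integer vector on the positions before $I$, and let $z$ be one on $I$. Define the *shortfall*
$$\Delta_i(w,z)=\min_u\ \operatorname{av}_{t\in I}(iD-u_t).$$
The minimum is over all $u\in\{0,\dots,iD\}^I$ such that $(w,z+u)$ and $(w,z)$ give the same state at the end of $I$. For an integer $\theta$, also put
$$\mu_i(w,\theta)=\operatorname{av}_{t\in I}E\big[\rho_t(w,\theta+1+Z^i)-\rho_t(w,\theta+Z^i)\big].$$

**Lemma 5.2** (Shortfall lemma). For $0\le i\le H$ and all $I,w,\theta$,
$$E\,\Delta_i(w,\theta+Z^i)\le\frac{3iD}{\sqrt M}+\kappa^i\sqrt{20MD\,i\,\mu_i(w,\theta)}.$$

**Proof.** We use induction on $i$. For $i=0$ both sides are zero. Let $i\ge1$, write $Y=\theta+Z^i$ and $\mu=\mu_i(w,\theta)$, and omit $w$ from the arguments of $\rho_t$.

**Step 1: dividing up the rank.** For $t\in I$, let $C_t$ be its cell and let $P_t$ be the part of $I$ before $C_t$. Define the non-negative variables
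$$\nabla_t(A)=\rho_t(Y+1_A)-\rho_t(Y),\qquad G_t=\rho_t(Y+D1_{P_t})-\rho_t(Y).$$
Put $\pi_t=E\nabla_t(P_t)$ and $\pi=\operatorname{av}_t\pi_t$. We claim that
$$EG_t\le2D\pi_t,\tag{2}$$
$$\sum_{v:\ t\in\operatorname{tail}(v)}E\nabla_t(A_v)\le2\pi_t,\tag{3}$$
$$\operatorname{av}_tE\nabla_t(C_t)\le\mu-\pi/2.\tag{4}$$

On the positions up to $t$, we can add $j1_{P_t}$ by translating offsets. Add $j$ to the offsets of the earlier siblings of the nodes containing $t$. Also add $j$ to the offset of the depth-$D$ node containing $t$, and subtract $j$ from that of $C_t$. This involves at most $(M-1)D+2\le MD$ offsets. For $j\le D$ the total translation is at most $MD^2\le D^3/2$. Now write $G_t$ as a sum of $D$ unit increments. By Lemma 5.1 each has expectation at most $2\pi_t$, which proves (2).

The heads in (3) are disjoint subsets of $P_t$, and together they consist of at most $MD$ nodes. Raise them by one, one after another. The increments of $\rho_t$ add up to at most $\nabla_t(P_t)$. By Lemma 5.1, the increment for $A_v$ has expectation at least $E\nabla_t(A_v)/2$. This proves (3).

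For (4), obtain $\rho_t(Y+1)$ by raising first $C_t$ and then $P_t$. The first increment is $\nabla_t(C_t)$. The second has expectation at least $\pi_t/2$, again by Lemma 5.1.

**Step 2: raising the data.** Say that a node $v$ *objects to* a vector $u$ if $Y+u$ and $Y+u+1_{A_v}$ give different states at the end of $v$.

Start with $u^0=0$. For $d=0,\dots,D-1$, form $u^{d+1}$ from $u^d$ by adding $1_{A_v}$ for every node $v$ of depth $d$ that does not object to $u^d$. Going from left to right, we see that $Y+u^{d+1}$ and $Y+u^d$ give the same state at the end of each node of depth $d$. Hence $Y+u^D$ and $Y$ give the same state at the end of $I$.

Let $f_d$ be the fraction of the nodes of depth $d$ that object to $u^d$. For a cell $C$, let $W_C(u)$ be the shortfall $\Delta_{i-1}$ of $C$ in the vector $(w,Y+u)$. Each cell can be raised further by the vector attaining its shortfall, without changing the state at the end of any cell. Since the tails of one depth cover a fraction $1/M$ of $I$, we get
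$$\Delta_i(w,Y)\le\frac DM+\sum_{d<D}f_d+\operatorname{av}_CW_C(u^D).\tag{5}$$

The vector $u^d$ depends on all of $Y$, but it lies in a small fixed set. Let $U_d$ consist of all sums of $1_{A_v}$ over sets of nodes of depth less than $d$. Then $u^d\in U_d$ and $|U_d|\le2^{M^d/(M-1)}$. Each member of $U_d$ has entries in $\{0,\dots,d\}$ and is constant on every node of depth $d$.

**Step 3: the objections.** Fix $d<D$. For a node $v$ of depth $d$, let $\mathcal F_v$ be generated by the offsets of the nodes of depth at most $d$ and by all variables inside the depth-$d$ nodes before $v$. For a fixed $u\in U_d$, let $X_v(u)$ indicate that $v$ objects to $u$. Let $u'$ agree with $u$ before $v$ and vanish elsewhere.

Take any $t$ in the tail of $v$. If the two states agree at time $t$, then $v$ does not object. Thus
$$X_v(u)\le\rho_t(Y+u+1_{A_v})-\rho_t(Y+u).$$
The constant value of $u$ on $v$ can be removed by translating the offsets of the $M$ children of $v$. So Lemma 5.1 gives
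$$E[X_v(u)\mid\mathcal F_v]\le2E\big[\rho_t(Y+u'+1_{A_v})-\rho_t(Y+u')\mid\mathcal F_v\big].$$

Put $g(Y)=\rho_t(Y+u')-\rho_t(Y)$, so that $0\le g(Y)\le G_t$. The difference in the last bracket equals
$$\nabla_t(A_v)+g(Y+1_{A_v})-g(Y).$$
Apply Lemma 5.1 to $g$, translating the $M-1$ children in the head by one. This gives
$$E[X_v(u)\mid\mathcal F_v]\le2E\Big[\nabla_t(A_v)+\frac{2M}{D^3}G_t\ \Big|\ \mathcal F_v\Big].\tag{6}$$

The right side does not depend on $u$. We may therefore use Lemma 4.3, with $Q=M^d$ and $U=U_d$, to substitute the random vector $u^d$. The error is at most $\sqrt{\ln2/(2(M-1))}\le1/\sqrt M$. With (2), we obtain
$$Ef_d\le\frac1{\sqrt M}+\operatorname{av}_v\operatorname{av}_{t\in\operatorname{tail}(v)}\Big(2E\nabla_t(A_v)+\frac{8M}{D^2}\pi_t\Big).$$
Sum over $d$ and use (3). Since the tails of each depth cover a fraction $1/M$ of $I$, the averaged terms total at most $M(4+8M/D)\pi\le5M\pi$. Also $\sum_df_d\le D$, and $\min\{D,5M\pi\}\le\sqrt{5MD\pi}$. Hence
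$$E\sum_{d<D}f_d\le\frac D{\sqrt M}+\sqrt{5MD\pi}.\tag{7}$$

**Step 4: the cells.** For a cell $C$, let $\mathcal F_C$ be generated by the offsets of all nodes of $I$ and by all variables in the earlier cells. Let $\xi$ be the offset of $C$, and let $\theta_C$ be $\theta$ plus the offsets of the nodes containing $C$.

Fix $u\in U_D$. Let $j\le D$ be its value on $C$, and let $u'$ agree with $u$ before $C$ and vanish elsewhere. Let $w'$ be the part of $(w,Y+u)$ before $C$. The function $m(a)=\mu_{i-1}(w',\theta_C+a)$ is non-negative and is determined by $\mathcal F_C$. By induction,
$$E[W_C(u)\mid\mathcal F_C]\le\frac{3(i-1)D}{\sqrt M}+\kappa^{i-1}\sqrt{20MD(i-1)}\ E_\xi\sqrt{m(\xi+j)}.$$

The likelihood ratio of $\xi+j$ with respect to $\xi$ has mean $1$ and differs from $1$ by at most $2/(\gamma D^3)$. Its second moment is thus at most $\kappa^2$. By the Cauchy–Schwarz inequality,
$$E_\xi\sqrt{m(\xi+j)}\le\kappa\sqrt{E_\xi m(\xi)}.$$
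Now use the function $g$ as in Step 3, translating only $\xi$:
$$\begin{aligned}E_\xi m(\xi)&=\operatorname{av}_{t\in C}E\big[\rho_t(Y+u'+1_C)-\rho_t(Y+u')\mid\mathcal F_C\big]\\&\le\operatorname{av}_{t\in C}E\Big[\nabla_t(C)+\frac2{D^3}G_t\ \Big|\ \mathcal F_C\Big].\end{aligned}$$
Again the bound does not depend on $u$. By (2) and (4), its expectation, averaged over the cells, is at most
$$\mu-\pi/2+4\pi/D^2\le\mu-\pi/4.$$

Apply Lemma 4.3 with $Q=M^Dh^2$, $b=h$ and $\ln|U_D|\le M^D$. The error is at most $1$. Jensen's inequality then gives
$$E\operatorname{av}_CW_C(u^D)\le1+\frac{3(i-1)D}{\sqrt M}+\kappa^i\sqrt{20MD(i-1)(\mu-\pi/4)}.\tag{8}$$

**Step 5: adding up.** We have $D/M+D/\sqrt M+1\le3D/\sqrt M$. So (5), (7) and (8) give
$$E\Delta_i(w,Y)\le\frac{3iD}{\sqrt M}+\kappa^i\sqrt{20MD}\,\Big(\sqrt{\pi/4}+\sqrt{(i-1)(\mu-\pi/4)}\Big).$$
By the Cauchy–Schwarz inequality, the last bracket is at most $\sqrt{i\mu}$. ∎

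**Proof of Theorem 5.1.** Let $D$ be the largest integer with $(2M)^{D^7}\le\Lambda$, and choose $\Lambda_0$ so that $D\ge8M$. Put $N=N_H$. Then
$$N\le(2M)^h\le\Lambda,\qquad h\ge\frac{\log\Lambda}{128\log(2M)}.$$

Take $I=\{1,\dots,N\}$ and $Z=Z^H$, with $w$ empty. The interval $[-2h/3,-h/3]$ contains at least $h/4$ integers $\theta$. The sum of $\mu_H(\theta)$ over these telescopes and is at most $K$. So one of them has $\mu_H(\theta)\le4K/h$. For this $\theta$, Lemma 5.2 shows that $\Delta=\Delta_H(\theta+Z)$ satisfies
$$E\Delta\le3h/\sqrt M+e^{2/\gamma^2}\sqrt{80MK}.$$

Let $u$ attain the shortfall, and put
$$x_t=1\{\theta+Z_t\ge0\},\qquad y_t=1\{\theta+Z_t+u_t\ge0\}.$$
Then $x\le y$ and $S_N(x)=S_N(y)$. If $x_t=1$, then $Z_t\ge h/3$. If $y_t=0$, then $Z_t<-h/6$ or $h-u_t>h/6$. Therefore
$$\frac{|x|+N-|y|}N\le\operatorname{av}_t1\{|Z_t|\ge h/6\}+\frac{6\Delta}h.$$
Each $Z_t$ has mean $0$ and variance at most $2H(\gamma^2D^8+D^7)=2h^2(\gamma^2+1/D)$. By Chebyshev's inequality, the right side has expectation at most
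$$72\gamma^2+\frac{72}D+\frac{18}{\sqrt M}+\frac{6e^{2/\gamma^2}\sqrt{80MK}}h.$$
Each of the first three terms is at most $\beta/4$. So is the fourth, if $K\le c\log^2\Lambda$ and $c=c(\beta)$ is small enough. Some outcome therefore gives a confused $\beta$-pair. ∎

## 6 The memory needed to approximate the median

Consider randomized stable algorithms whose answer $q$ satisfies
$$P\big(\delta_x(q,lq_x(1/2))>\epsilon\big)\le\alpha$$
for every $x\in\mathbb R^n$ with distinct entries. Let $k(n,\epsilon,\alpha)$ be the least number of registers of such an algorithm.

**Theorem 6.1.** Fix $\epsilon_0<1/2$. For $2/n\le\epsilon\le\epsilon_0$ and $0\le\alpha\le1/4$,
$$k(n,\epsilon,\alpha)=\Theta\big(\epsilon^{-1}\log^2\Lambda\big),\qquad\Lambda=\min\{\epsilon n,\ \log(1/\alpha)\},$$
where $\log(1/0)=\infty$ and the constants depend only on $\epsilon_0$. In particular, the optimal number of registers for deterministic stable algorithms is $\Theta(\epsilon^{-1}\log^2(\epsilon n))$.

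The factor $\epsilon^{-1}$ comes from finding many ranked programs inside one algorithm. Suppose the first positions of the data are divided into $N$ consecutive rounds, and each round into $r$ runs. For $j\le r$ and $x\in\{0,1\}^N$, define the zero–one vector $V_j(x)$ as follows. In round $t$, the runs before the $j$-th hold zeros, the $j$-th holds copies of $x_t$, and the later runs hold ones.

**Lemma 6.1** (Register sharing lemma). Take a stable algorithm with $k$ registers. For each $j$, its registers after the successive rounds of $V_j(x)$ are the states of a ranked program of length $N$. The heights of these programs satisfy $K_1+\dots+K_r\le k$.

**Proof.** Let the rank be the number of registers that hold a one, and use Lemma 4.1. Since $V_j(0,\dots,0)=V_{j+1}(1,\dots,1)$, the rank differences after each round telescope to at most $k$. ∎

**Proof of Theorem 6.1.**

*Upper bound.* If $\Lambda=\epsilon n$, use Lemma 3.1. Otherwise use Theorem 4 of Karnin, Lang and Liberty (2016). Their sketch stores $O(\epsilon^{-1}\log^2\log(1/\alpha))$ weighted values. For any fixed $z$, the total weight $\hat R(z)$ of the stored values $\le z$ is within $\epsilon n$ of the true count with probability at least $1-\alpha$.

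Once its coins are fixed, this sketch only samples positions, sorts buffers and keeps alternate entries. Its schedule and weights do not depend on the data, so it is stable. Apply the guarantee, with $\epsilon/4$ and $\alpha/2$, to the two entries $\lfloor\epsilon n\rfloor$ ranks from the median. With probability at least $1-\alpha$, the least stored $q$ with $\hat R(q)\ge\lceil n/2\rceil$ lies between them.

*Lower bound, case I: $\epsilon\le1/32$.* Take $\beta=1/4$. We choose $N\le\epsilon n$ and $K_*=\Omega(\log^2\Lambda)$ so that:

- every ranked program of length $N$ and height at most $K_*$ confuses a $\beta$-pair;
- the number of $\beta$-pairs, multiplied by $2\alpha$, is at most $1/2$.

If $\Lambda\ge\max\{2\Lambda_0,10\}$, apply Theorem 5.1 to $\Lambda/2$. There are at most $3^N$ pairs, and $2\alpha3^N\le2^{1-\Lambda}3^{\Lambda/2}\le1/2$. For smaller $\Lambda$, take $N=1$ and $K_*=1/2$. There is then just one pair.

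Put $r=\lfloor1/(32\epsilon)\rfloor\ge1/(64\epsilon)$. Give every run the length $l=\lfloor n/(2rN)\rfloor\ge n/(4rN)$. The rounds occupy at most half of the positions. For a $\beta$-pair $x\le y$, the vectors $V_j(x)$ and $V_j(y)$ differ in at least
$$Nl/2\ge4\epsilon n\ge2\epsilon n+4$$
positions. Complete both to length $n$ with the same bits, so that the numbers of common zeros and common ones differ by at most one. This is possible because at least half of the positions are free. The completed vectors satisfy (1).

Fix $j$, and form the two test vectors of every completed pair. This collection does not depend on the coins. With probability at least $1/2$, the algorithm has loss at most $\epsilon$ on all of them. In that event, Lemma 4.2 shows that program $j$ confuses no $\beta$-pair, so $K_j>K_*$.

For some outcome of the coins, this happens for at least $r/2$ values of $j$. Lemma 6.1 now gives $k\ge rK_*/2=\Omega(\epsilon^{-1}\log^2\Lambda)$.

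*Lower bound, case II: $1/32<\epsilon\le\epsilon_0$.* Since $k\ge1$, we may assume that $\Lambda$, and hence $n$, is large in terms of $\epsilon_0$. Take $\beta=(1/2-\epsilon_0)/4$, and choose $N$ and $K_*$ from Theorem 5.1 as in case I.

Use $r=1$, and cover all $n$ positions with $N$ runs of length at most $2n/N$. A $\beta$-pair then gives at most $2\beta n$ common ones and at most $2\beta n$ common zeros. Thus (1) holds once $2\beta n>1$. The argument of case I gives $k>K_*$, which suffices because $\epsilon^{-1}<32$. ∎

**Remark.** Comparison with Greenwald and Khanna (2001) shows that stability costs a deterministic comparison-based algorithm a factor of order $\log(\epsilon n)$ in stored values.

**Remark.** The constant in our lower bound is extremely small. The theorem fixes the order of growth, but it gives no useful numerical bound at practical data sizes.

## 7 Application to extreme quantiles

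In the temperature data of Hosseini (2010), the visible errors of coarsening occur near $p=0$ and $p=1$. For such quantiles it is natural to ask for a loss proportional to the tail probability. We treat the lower tail; the upper tail is symmetric.

**Theorem 7.1.** Let $\epsilon\le1/32$, and let $\epsilon n$ exceed a sufficiently large absolute constant. Consider deterministic stable algorithms that, for every $x$ and every $p=j/n$ with $1\le j\le n$, return a value $q_p$ with
$$\delta_x(q_p,lq_x(p))\le\epsilon p.$$
The least number of registers of such an algorithm is $\Theta(\epsilon^{-1}\log^3(\epsilon n))$.

**Proof.** *Lower bound.* Apply Theorem 5.1 with $\beta=1/4$ and $\Lambda=\sqrt{\epsilon n}$ to obtain $N$. Use the same run lengths $l_1,\dots,l_r$ in every round, where
$$T_0=0,\qquad l_i=\lceil16(\epsilon T_{i-1}+1)\rceil,\qquad T_i=T_{i-1}+l_i,$$
and $r$ is the largest integer with $NT_r\le n$. Fill the remaining positions with ones.

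We have $T_i+2/\epsilon\le(1+16\epsilon)(T_{i-1}+2/\epsilon)$, so $T_i\le(2/\epsilon)e^{16\epsilon i}$. Since $T_{r+1}>n/N\ge\sqrt{\epsilon n}/\epsilon$, it follows that $r=\Omega(\epsilon^{-1}\log(\epsilon n))$.

Suppose program $i$ confuses a $\beta$-pair. Let $a<b$ be the numbers of zeros in the two completed vectors. Then $b\le NT_i$ and $b-a\ge Nl_i/2$. For $j=\lceil(a+b)/2\rceil$, both $j-1-a$ and $b-j$ are at least
$$Nl_i/4-1\ge\tfrac3{16}Nl_i.$$
On the other hand,
$$\epsilon j\le N(\epsilon T_{i-1}+\epsilon l_i)\le\tfrac3{32}Nl_i.$$
By Lemma 4.2 the guarantee fails at $p=j/n$, a contradiction. Hence every $K_i$ exceeds $c\log^2\sqrt{\epsilon n}$, and Lemma 6.1 gives the bound.

*Upper bound.* We merge and prune at geometric ranks, in the manner of Zhang and Wang (2007). Put $L=\lceil\log(\epsilon n)\rceil$ and $\eta=\epsilon/(2L)$. Define $m_0=0$ and $m_{i+1}=\lfloor(1+\eta)m_i\rfloor+1$. Only $O(L/\eta)$ of these numbers are at most $n$.

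Follow the schedule of Section 3, with blocks of length $\lceil1/\epsilon\rceil$ and initial weights $1$. To merge two buffers, let $F$ be the weighted count function of their union. For each $i\ge1$ with $m_i$ at most their total weight, keep the least value $z$ with $F(z)\ge m_i$, and give it weight $m_i-m_{i-1}$. Also keep the maximum of the data in a separate register. The weights do not depend on the data, so this algorithm is stable. It uses $O(L^2/\eta)=O(L^3/\epsilon)$ registers.

A merge rounds $F$ down to the nearest $m_i$, losing a factor of at most $1+\eta$. No level exceeds $L$, so
$$\hat R\le R\le(1+\eta)^L\hat R\le(1+\epsilon)\hat R.$$
For $p=j/n$, answer the least stored $q$ with $\hat R(q)\ge j$, or the maximum if there is none. Then $q\ge lq_x(p)$, and at most $(1+\epsilon)(j-1)$ entries are smaller than $q$. The loss is therefore at most $\epsilon p$. ∎
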